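\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Pone}{\mathcal{P}_1}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PN}{\mathbb{P}_N}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dom}{dom}

\title{Existence, Continuity and Convergence Rates of\\ Log-concave Density Estimators in CAT(0) Orthant Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Samples of phylogenetic trees are often analyzed in Billera--Holmes--Vogtmann tree space, the basic example of a CAT(0) orthant space. Takazawa and Sei proved that the log-concave maximum likelihood estimator is consistent on such spaces. Their key theorem states that the log-concave projection is continuous at measures with a density, along sequences whose projections are assumed to exist. They left open the exact condition for existence, the modulus of continuity and the rate of convergence.

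We address all three questions. A probability measure with a finite first moment has a log-concave projection if and only if it dominates an absolutely continuous measure in the convex order. In dimension two this becomes an explicit moment inequality. Such measures form a Wasserstein-open set, and the projection is continuous on all of it. At those with a density or with bounded support, it is H\"older continuous with the optimal exponent $1/4$. Two Euclidean theorems fail in tree space with four or more taxa: the projection is not locally uniformly continuous, and the maximum likelihood estimator is not uniformly consistent. Discarding the observations in sparsely occupied orthants yields an estimator that is minimax optimal up to a logarithmic factor.
\end{abstract}

\section{Introduction}

A phylogenetic study usually produces many trees, since different genes, bootstrap replicates and posterior draws suggest different histories. The tree space of Billera, Holmes and Vogtmann (BHV) \cite{BHV} allows these trees to be treated as a sample of points. It has one Euclidean orthant for each topology and belongs to the class of CAT(0) orthant spaces \cite{MOP}. Geodesics in such a space are unique, so convex sets and concave functions are available.

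Densities on tree space have been estimated by kernel smoothing \cite{Wey} and by log-concave maximum likelihood \cite{TS24}. We study the second method, whose Euclidean theory is well developed. The maximum likelihood estimator (MLE) on $\R^p$ exists almost surely once there are $p+1$ observations \cite{CSS}. D\"umbgen, Samworth and Schuhmacher \cite{DSS} showed that a probability measure has a log-concave projection exactly when it has a first moment and is not carried by a hyperplane, and that the projection is Wasserstein continuous. Barber and Samworth \cite{BS} strengthened this to local H\"older continuity with exponent $1/4$. The MLE is minimax optimal up to a logarithmic factor \cite{KS,KDR}.

Orthant spaces present a new difficulty. A convex set of positive volume can have lower-dimensional parts, and a density can be large on these parts without using any mass. Takazawa and Sei \cite{TS24} showed that the likelihood may be unbounded for this reason, and gave a sufficient condition for the MLE to exist. In \cite{TS25}, the work closest to ours, they constructed the projection of a measure $Q$ that has a density and a first moment. Their Theorem~3.5 says that if $Q_N$ tends to such a $Q$ in Wasserstein distance, and if the projections of the $Q_N$ exist, then the projections and the maximal log-likelihoods converge. They posed the characterization of existence as an open problem, and asked about local continuity and rates.

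In this paper, we characterize existence (Theorem~\ref{th:existence} and Proposition~\ref{prop:spike}). We then remove both the density hypothesis and the existence hypothesis from the continuity theorem, and make it quantitative with the optimal exponent (Theorem~\ref{th:continuity}). The main step is an upper envelope for all near-maximizers of the likelihood. It holds uniformly in a Wasserstein neighborhood and controls their growth along the lower-dimensional parts. Finally, we show that the worst-case risk of the MLE on tree space does not tend to zero (Proposition~\ref{prop:failure}). A trimmed MLE attains the minimax rate up to a logarithm, including its dependence on the number of orthants (Theorem~\ref{th:rate}).

\section{Preliminaries}

\subsection{CAT(0) orthant space}

Our notation follows \cite{TS25}. Let $\Omega$ be a flag simplicial complex on a finite set $\mathcal E$ of axes. Let $\X=\mathcal O(\mathcal E,\Omega)$ be the union of the orthants $\bar O_F=\R^F_{\ge0}$, $F\in\Omega$, with its path metric $d$. This is a CAT(0) space \cite{MOP} in which closed bounded sets are compact. We write $p\ge1$ for the largest size of a face and $\Omega_p$ for the set of faces of that size. For $F\in\Omega_p$, the positive orthant $O_F=\R^F_{>0}$ is open in $\X$. We put $|x|=d(x,0)$, and a \emph{ray} always starts at the origin $0$. The geodesics $\gamma_{x,y}:[0,1]\to\X$ satisfy \cite{Bacak}
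\begin{equation}\label{eq:joint}
d(\gamma_{x,y}(t),\gamma_{x',y'}(t))\le(1-t)d(x,x')+t\,d(y,y').
\end{equation}

Setting a fixed collection of coordinates to zero is a $1$-Lipschitz retraction of $\X$, so its image is convex. In particular, each $\bar O_F$ is convex and carries the Euclidean metric.

In the tree space $\mathcal T_n$, the axes are the subsets of $\{1,\dots,n\}$ with between $2$ and $n-1$ elements. A face is a family of subsets that are pairwise nested or disjoint. Here $p=n-2$ and $|\Omega_p|=(2n-3)!!$. The spaces $\R^k$ and $\mathcal T_n\times\R^k$ are also CAT(0) orthant spaces.

\begin{example}[Opposite orthants]\label{ex:opposite}
Call $F,G\in\Omega_p$ \emph{opposite} if no face of $\Omega$ meets both. The retraction onto the axes in $F\cup G$ shows that $\bar O_F\cup\bar O_G$ is then convex. Every geodesic from one of these orthants to the other passes through the origin. In $\mathcal T_n$, take $F=\{\{1,2\},\{1,2,3\},\dots,\{1,\dots,n-1\}\}$, and obtain $G$ by exchanging the labels $2$ and $n$. These faces are opposite.
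\end{example}

\subsection{Log-concave densities and the convex order}

The reference measure $\nu$ is the sum of the Lebesgue measures on $O_F$, $F\in\Omega_p$. Let $\Psi$ be the set of upper semicontinuous concave functions $\X\to[-\infty,\infty)$. Let $\Phi\subset\Psi$ consist of the coercive ones, which tend to $-\infty$ as $|x|\to\infty$. A \emph{log-concave density} is a density $e^\phi$ with $\phi\in\Psi$. We write $\dom\phi=\{\phi>-\infty\}$. For a closed convex set $D$, the function $\chi_D\in\Psi$ equals $0$ on $D$ and $-\infty$ elsewhere.

If $\phi\in\Psi$ satisfies $\phi\le M$ on the closed ball of radius $r$ about $z$, and $\phi(z)\ge M-k$, then concavity along geodesics from $z$ gives
\begin{equation}\label{eq:linear}
\phi(x)\le M+k\,d(x,z)/r\qquad(x\in\X).
\end{equation}

Let $\Pone$ be the set of probability measures with a finite first moment, equipped with the Wasserstein-1 distance $W$. By \eqref{eq:linear}, $\int\phi\,dQ\in[-\infty,\infty)$ is defined for $\phi\in\Psi$ and $Q\in\Pone$. The \emph{convex order} on $\Pone$ is defined by
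\[
\mu\preceq Q\quad\Longleftrightarrow\quad\int g\,dQ\le\int g\,d\mu\ \text{ for all }g\in\Psi .
\]
For a point mass $\mu$, this is the notion of barycenter due to \'Emery and Mokobodzki \cite{EM}. For nonnegative integrable functions we write $H^2(f,g)=\int(\sqrt f-\sqrt g)^2d\nu$. For densities, convergence in $H$ is equivalent to convergence in total variation.

\begin{example}[A long thin cone]\label{ex:cone}
Let $p\ge2$, let $F,G$ be opposite, and fix a ray $\Gamma\subset O_G\cup\{0\}$. Let $Q_A$ be the uniform distribution on $A=\{x\in\bar O_F:|x|\le1\}$, and put $\kappa=\int|x|\,dQ_A=p/(p+1)$. For $h\ge1$ and small $\eps>0$, let $V_{\eps,h}\subset\bar O_G$ be the part with $|x|\le h$ of a closed circular cone about $\Gamma$. We choose the aperture so that $V_{\eps,h}$ has a fraction $\eps$ of the volume of $A\cup V_{\eps,h}$. The aperture tends to zero with $\eps$, uniformly in $h\geq 1$. The set $A\cup V_{\eps,h}$ is convex, so its uniform density $u_{\eps,h}$ is log-concave.
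\end{example}

\section{Existence and Continuity of Log-concave Projection}\label{sec:projection}

\subsection{Log-concave projections}

For $Q\in\Pone$ and $\phi\in\Psi$, define, as in \cite{DSS,TS25},
\[
L(\phi,Q)=\int\phi\,dQ-\int e^\phi d\nu+1,\qquad L(Q)=\sup_{\phi\in\Psi}L(\phi,Q).
\]
The choice $\phi=-|\cdot|$ shows that $L(Q)>-\infty$. If $\psi\in\Psi$ attains $L(Q)$, we call $f_Q=e^\psi$ the \emph{log-concave projection} of $Q$. The projection of an empirical measure is the MLE.

The class $\Psi$ is the one used in \cite{TS24}, whereas \cite{TS25} uses $\Phi$. The two suprema agree, because $\min(\phi,k-|\cdot|)\in\Phi$ increases to $\phi$ as $k\to\infty$. We shall see that the two notions of existence also agree for measures with a density or with bounded support. Assuming a first moment loses nothing: every $\phi\in\Phi$ has a majorant $b-a|x|$ with $a>0$ \cite[Appendix~A]{TS25}, so otherwise $L(\cdot,Q)=-\infty$ on $\Phi$.

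The following properties are proved as in the Euclidean case \cite{DSS}.

\begin{lemma}\label{lem:maximizer}
Suppose that $\psi$ maximizes $L(\cdot,Q)$. Then $f_Q=e^\psi$ is a density, $f_Q\nu\preceq Q$, and
\begin{equation}\label{eq:growth}
H^2(f_Q,e^\phi)\le L(Q)-L(\phi,Q)\quad\text{whenever }L(\phi,Q)>-\infty .
\end{equation}
In particular, $f_Q$ is unique $\nu$-almost everywhere.
\end{lemma}

\begin{proof}
The function $t\mapsto L(\psi+t,Q)$ is maximal at $0$, which forces $\int e^\psi d\nu=1$. Inequality \eqref{eq:growth} follows from the identity
\begin{equation}\label{eq:midpoint}
2L\big(\tfrac{\psi+\phi}2,Q\big)=L(\psi,Q)+L(\phi,Q)+H^2(e^\psi,e^\phi).
\end{equation}
If $g\in\Psi$ is bounded above and $t>0$, then $L(\psi+tg,Q)\le L(\psi,Q)$ reads $\int g\,dQ\le\int t^{-1}(e^{tg}-1)f_Q\,d\nu$. Monotone convergence as $t\downarrow0$ gives $\int g\,dQ\le\int gf_Q\,d\nu$. Taking $g=-|\cdot|$ shows that $f_Q\nu\in\Pone$. For general $g$, apply the inequality to $\min(g,k)$ and let $k\to\infty$.
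\end{proof}

\subsection{A necessary and sufficient condition for existence}

Let $C=C_Q$ be the convex support of $Q$, that is, the smallest closed convex set of full measure. For $F\in\Omega_p$, let $U_F$ be the interior of $C\cap O_F$, and put
\[
\Theta=\{F\in\Omega_p:U_F\neq\emptyset\},\qquad U=\bigcup_{F\in\Theta}U_F,\qquad Z=Z_Q=\bigcup_{F\in\Theta}\bar O_F .
\]
Thus $Z$ is the union of the orthants in which $C$ has positive volume. Euclidean convex sets have null boundaries, so $\nu(C\setminus U)=0$. Testing $f_Q\nu\preceq Q$ with $\chi_C$ shows that $f_Q$, when it exists, vanishes almost everywhere outside $U$.

Call $g\in\Psi$ an \emph{obstruction} for $Q$ if $g\le0$ on $U$, $\int g\,dQ\ge0$, and $g$ is not identically zero on $C$. If $\nu(C)=0$, the constant $1$ is an obstruction.

\begin{theorem}[Existence]\label{th:existence}
For $Q\in\Pone$, the following are equivalent.
\begin{itemize}
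\item[(a)] $Q$ has a log-concave projection.
\item[(b)] $L(Q)<\infty$.
\item[(c)] $\mu\preceq Q$ for some $\mu\in\Pone$ that has a density with respect to $\nu$.
\item[(d)] $\sum_{F\in\Theta}w_F\delta_{x_F}\preceq Q$ for some points $x_F\in U_F$ and weights $w_F\ge0$ with sum one.
\item[(e)] There is no obstruction for $Q$.
\end{itemize}
These conditions hold if $Q(Z)=1$, and in particular if $Q$ has a density. Whenever they hold, $f_Q$ has a version in $\exp(\Phi)$. If in addition $d(\cdot,Z)$ is bounded on the support of $Q$, then $L(Q)$ is attained in $\Phi$.
\end{theorem}

Appendix~\ref{app:projection} contains the proof. We write $\D$ for the set of $Q\in\Pone$ satisfying these conditions.

\begin{remark}
The sufficient conditions in \cite{TS24,TS25} are cases of $Q(Z)=1$. By Jensen's inequality \cite[Theorem~6.2]{Sturm} and (d), it is also sufficient that the Fr\'echet mean of $Q$ lies in $U$. On $\R^p$, $\nu(C)>0$ implies $C\subset Z$, and we recover the criterion of \cite{DSS}.
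\end{remark}

The algorithms of \cite{TS24} cover dimensions one and two, and there the criterion can be made explicit. Suppose that $\nu(C)>0$. A \emph{spike} is a set $T\not\subset Z$, obtained by intersecting $C$ with a ray, such that every geodesic from $T$ to $C\setminus T$ passes through the origin. Since $Z$ is a union of rays, $T\cap Z=\{0\}$. Define $g_T(x)$ to be $|x|$ on $T$, $-|x|$ on $C\setminus T$, and $-\infty$ outside $C$. This function is continuous on $C$ and affine along every geodesic in $C$ with an endpoint in $T$. A geodesic between points of $C\setminus T$ avoids $T\setminus\{0\}$, since it cannot visit the origin twice. Hence $g_T\in\Psi$.

\begin{proposition}\label{prop:spike}
Let $Q\in\Pone$ satisfy $\nu(C)>0$. If $p\le2$, every point of $C\setminus Z$ lies on a spike. In any dimension, if every point of $C\setminus Z$ lies on a spike, then $Q\in\D$ if and only if
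\begin{equation}\label{eq:spike}
\int_T|x|\,dQ<\frac12\int_\X|x|\,dQ\qquad\text{for every spike }T.
\end{equation}
\end{proposition}

This too is proved in Appendix~\ref{app:projection}. For a sample from a density on $\mathcal T_4$, each spike almost surely contains exactly one observation. So the MLE fails to exist in just two cases. Either the convex hull of the sample has zero area, or an observation $X_i$ spans a spike and $|X_i|\ge\sum_{j\ne i}|X_j|$. The latter gives the exact threshold for the phenomenon found in \cite{TS24}.

\begin{example}[One spike]\label{ex:onespike}
In the setting of Example~\ref{ex:cone}, let $Q\in\Pone$ be carried by $\bar O_F\cup\Gamma$, with $\nu(C)>0$ and $Q(\Gamma\setminus\{0\})>0$. Then $Z=\bar O_F$, and the only spike is $T=C\cap\Gamma$. Put $\xi(Q)=\int_{\bar O_F}|x|\,dQ-\int_\Gamma|x|\,dQ$. Proposition~\ref{prop:spike}, and the relation $f_Q\nu\preceq Q$ tested with $g_T$, give
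\begin{equation}\label{eq:xi}
Q\in\D\iff\xi(Q)>0,\qquad\text{and in that case}\quad\int|x|f_Q\,d\nu\le\xi(Q).
\end{equation}
\end{example}

\begin{example}[A maximizer need not be coercive]
In Example~\ref{ex:onespike}, take $Q=(Q_A+Q_\Gamma)/2$, where $Q_\Gamma$ has unbounded support in $\Gamma$ and $\int|x|\,dQ_\Gamma<\kappa$. Since $0<\xi(Q)<\kappa$, there is a density $f=ce^{-s|x|}\mathbf 1_A$ with $s>0$ and $\int|x|f\,d\nu=\xi(Q)$. In polar coordinates, $Q-f\nu$ is an average of copies of one signed measure $\sigma$, placed on the geodesic lines formed by $\Gamma$ and a ray of $\bar O_F$. This $\sigma$ has mass zero, mean zero and sign pattern $+,-,+$. Subtracting from a concave function its chord over the middle interval shows that its $\sigma$-integral is nonpositive, as in \cite{KN}. Thus $f\nu\preceq Q$. With $\psi=\log c+sg_T$, every $\phi\in\Psi$ therefore satisfies
\[
L(\phi,Q)\le L(\phi,f\nu)\le\int f\log f\,d\nu=L(\psi,Q).
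\]
Any other maximizer equals $\psi$ on $U$, so by concavity it is at most $\psi$ on $\Gamma$. It then equals $\psi$ $Q$-almost everywhere, and is unbounded above. This is why a result for all of $\Pone$ is stated in $\Psi$.
\end{example}

\subsection{Quantitative continuity of the projection map}

The next theorem is our main result. It contains Theorem~3.5 of \cite{TS25}.

\begin{theorem}[Continuity]\label{th:continuity}
\leavevmode
\begin{itemize}
\item[(i)] The map $L:\Pone\to(-\infty,\infty]$ is continuous, and $\D$ is open. The map $Q\mapsto f_Q$ is continuous on $\D$ with respect to $W$ and $H$.
\item[(ii)] For each $Q\in\D$ there are $\eta,K>0$ with the following property. Any $Q_1,Q_2$ within distance $\eta$ of $Q$ belong to $\D$, and for all $R\ge0$,
\begin{equation}\label{eq:main}
|L(Q_1)-L(Q_2)|+H^2(f_{Q_1},f_{Q_2})\le Ke^{KR}\,W(Q_1,Q_2)^{1/2}+K\int\big(d(x,Z_Q)-R\big)_+dQ_1(x).
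\end{equation}
\item[(iii)] If $Q\in\D$ has a density or bounded support, there is $K'$ such that $H(f_Q,f_{Q'})\le K'W(Q,Q')^{1/4}$ whenever $W(Q,Q')\le\eta$. If $Z_Q=\X$, the projection is H\"older continuous with exponent $1/4$ on a whole neighborhood of $Q$.
\end{itemize}
\end{theorem}

The proof is given in Appendix~\ref{app:projection}. The next two examples show that the exponent cannot be increased and that the last term of \eqref{eq:main} cannot be deleted.

\begin{example}[The exponent is optimal in every $\X$]
Let $Q$ be uniform on $\{|x|\le1\}$, and let $Q'$ be its image under the radial retraction onto $\{|x|\le1-\delta\}$. Then $W(Q,Q')\le p\delta^2$. The projection $f_Q$ is the density of $Q$, while $f_{Q'}$ vanishes outside the smaller ball. Hence $H^2(f_Q,f_{Q'})\ge\delta$. A Euclidean example with the same exponent appears in \cite{BS}.
\end{example}

\begin{example}[Local uniform continuity fails]
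In Example~\ref{ex:cone}, fix $\eta\in(0,1)$, put $h=\eta/\eps$, and let $\eps\to0$. Let $Q_2=u_{\eps,h}\nu$. Obtain $Q_1$ from $Q_2$ by moving each point of $V_{\eps,h}$ to the point of $\Gamma$ at the same distance from the origin. Both measures lie within $\eta+\eps$ of $Q_A$. The distance $W(Q_1,Q_2)$ is at most $\eps h=\eta$ times the aperture, so it tends to zero. Now $f_{Q_2}=u_{\eps,h}$ converges to the uniform density on $A$. In contrast, $f_{Q_1}$ is carried by $A$ and satisfies $\int|x|f_{Q_1}d\nu\le(1-\eta)\kappa$ by \eqref{eq:xi}. So $H(f_{Q_1},f_{Q_2})$ stays away from zero, and the projection is not uniformly continuous on any neighborhood of $Q_A$. In particular, the local H\"older theorem of \cite{BS} is false on $\mathcal T_n$ for $n\ge4$.
\end{example}

\begin{corollary}[Consistency]
Let $\PN$ be the empirical measure of an i.i.d.\ sample from $P\in\Pone$. If $P\in\D$, then almost surely the MLE $\hat f_N=f_{\PN}$ exists for all large $N$, and $H(\hat f_N,f_P)\to0$. If $P\notin\D$, then $L(\PN)\to\infty$ almost surely. If $P$ has a density and a finite moment of order $q>1$, then
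\[
H^2(\hat f_N,f_P)=O_P(N^{-\gamma/2}\log N),\qquad\gamma=\min\{1/2,\,1/p,\,1-1/q\}.
\]
\end{corollary}

\begin{proof}
Since $W(\PN,P)\to0$ almost surely, the first two claims follow from Theorem~\ref{th:continuity}(i). For the third, let $\pi_F(x)=x$ on $O_F$ and $\pi_F(x)=0$ elsewhere. A $1$-Lipschitz function $u$ with $u(0)=0$ equals $\sum_{F\in\Omega_p}u\circ\pi_F$ on the union of the $O_F$. Kantorovich duality therefore gives $W(\PN,P)\le\sum_FW(\PN\circ\pi_F^{-1},P\circ\pi_F^{-1})$. Each term compares a law on $\R^p$ having a finite $q$th moment with its empirical measure. Its expectation is $O(N^{-\gamma}\log^2N)$ by \cite[Theorem~3.1]{Lei}. Now apply Theorem~\ref{th:continuity}(iii), following the Euclidean argument of \cite{BS}.
\end{proof}

\section{Convergence Rates of Maximum Likelihood Estimators}\label{sec:rates}

We now assume that $X_1,\dots,X_N$ are drawn independently from a log-concave density $f$. We first show that one observation with a rare topology can ruin the MLE, and then modify the estimator.

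\subsection{Failure of uniform consistency}

\begin{proposition}\label{prop:failure}
Suppose that $p\ge2$ and that $\X$ has opposite orthants, as $\mathcal T_n$ does for $n\ge4$. Draw $N$ observations from the log-concave density $f=u_{1/N,N}$. Then
\[
\liminf_{N\to\infty}\Pr(\text{the MLE does not exist})>1/5 .
\]
Moreover, for every $\delta>0$,
\[
\liminf_{N\to\infty}\Pr\Big(\text{the MLE exists and }\tfrac12\textstyle\int|\hat f_N-f|\,d\nu\ge1-\delta\Big)>0 .
\]
\end{proposition}

\begin{proof}
With probability tending to $e^{-1}$, exactly one observation falls in $V_{1/N,N}$. Condition on this event and apply Example~\ref{ex:onespike} with the ray through that observation. By the law of large numbers, $\xi(\PN)$ converges in distribution to $\kappa-Y$, where $\Pr(Y\le y)=y^p$ on $[0,1]$. We have $\Pr(Y>\kappa)=1-\kappa^p\ge5/9$ and $5/(9e)>1/5$, so \eqref{eq:xi} gives the first claim.

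For $0<\eps<1$, the event $0<\xi(\PN)<\eps^2$ also has a positive limiting probability. On this event, \eqref{eq:xi} and Markov's inequality show that $\hat f_N$ gives mass at least $1-\eps$ to $\{x\in A:|x|\le\eps\}$. The density $f$ gives this set mass at most $\eps$. Take $\eps\le\delta/2$.
\end{proof}

\subsection{Minimax rate of the trimmed estimator}

Delete every observation that lies in an orthant $O_F$ containing at most $p$ observations. The \emph{trimmed MLE} $\tilde f_N$ is the MLE on $\X$ of the remaining sample, or a fixed density if nothing remains. The remaining empirical measure $Q$ almost surely satisfies $Q(Z_Q)=1$, so $\tilde f_N$ exists by Theorem~\ref{th:existence}.

Let $m=|\Omega_p|$, and let $s(f)\le m$ be the number of orthants $O_F$ to which $f$ gives positive mass. Put
\[
\alpha_1=\tfrac45,\quad\rho_1(t)=t^{-4/5};\qquad\alpha_p=\tfrac2{p+1},\quad\rho_p(t)=t^{-\alpha_p}\log(e+t)\quad(p\ge2).
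\]

\begin{theorem}\label{th:rate}
There are $c_p,K_p>0$, depending only on $p$, such that for all $N\ge1$ and every log-concave density $f$ on $\X$,
\[
\E_fH^2(\tilde f_N,f)\le K_p\,\rho_p\big(N/s(f)\big).
\]
Conversely, every estimator $\bar f_N$ satisfies
\[
\sup_{f\text{ log-concave}}\E_fH^2(\bar f_N,f)\ge c_p\min(1,m/N)^{\alpha_p}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:rates}. For a fixed $f$, almost surely nothing is deleted once $N$ is large. Hence the ordinary MLE satisfies $H^2(\hat f_N,f)=O_P(\rho_p(N))$ for each log-concave $f$, although Proposition~\ref{prop:failure} shows that this need not be uniform in $f$.

\section{Conclusion}

On a CAT(0) orthant space, the log-concave projection exists exactly where the maximal log-likelihood is finite, and it is continuous wherever it exists. The differences from Euclidean space come from mass outside the orthants in which the convex support has positive volume. Such mass is responsible for nonexistence despite a convex support of positive volume, for the last term of \eqref{eq:main}, and for the failure of uniform consistency. Trimming removes it from a sample.

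Some questions remain. The constants in Theorem~\ref{th:continuity} come from a compactness argument and are not explicit. For $p\ge3$ we do not have an efficient test of the conditions in Theorem~\ref{th:existence}. For $p\ge2$ the two bounds in Theorem~\ref{th:rate} differ by a logarithm, which is inherited from the Euclidean estimate that we use.

\appendix

\section{Proof of Results in Section~\ref{sec:projection}}\label{app:projection}

\subsection{Lemmas}

We use two standard facts about $\R^p$. A convex set contains the interior of its closure. A concave function is continuous on the interior of its domain.

\begin{lemma}\label{lem:basic}
Let $g\in\Psi$ satisfy $g\le0$ on $U$ and $\int g\,dQ\ge0$.
\begin{itemize}
\item[(i)] The function $g$ is finite on $U$, and $g\le0$ on $C\cap Z$.
\item[(ii)] If $g\le0$ $Q$-almost everywhere, or if $g$ vanishes at a point of $U$, then $g=0$ on $C$.
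\end{itemize}
\end{lemma}

\begin{proof}
(i) The closure of $\dom g$ is convex and has full measure, so it contains $C$. Thus the closure of the Euclidean convex set $\dom g\cap O_F$ contains $U_F$, and so does the set itself. If $y\in C\cap\bar O_F$ and $x\in U_F$, the segment $(y,x]$ lies in $U_F$. Hence $(1-t)g(y)+tg(x)\le0$ for $0<t<1$, and we let $t\to0$.

(ii) If $g$ vanishes at a point of the open set $U$, then $g\le0$ on $\X$ by \eqref{eq:linear}. In either case $g=0$ $Q$-almost everywhere, so the closed convex set $\{g\ge0\}$ contains $C$. If $U\neq\emptyset$, then $g=0$ on $U$, so $g\le0$ on $\X$ by \eqref{eq:linear}, and $g=0$ on $C$. Part (ii) is asserted, and used below, only when $U\ne\emptyset$.
\end{proof}

The next lemma is a version of the compactness arguments in \cite{DSS,TS25}.

\begin{lemma}\label{lem:compact}
Let $\phi_n\in\Psi$ satisfy $\phi_n(x)\le b(1+|x|)$ for a constant $b$, and let $Q_n\to Q$ in $\Pone$. There is $\phi\in\Psi$ such that, along a subsequence:
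\begin{itemize}
\item[(i)] $\limsup\phi_n(x_n)\le\phi(x)$ whenever $x_n\to x$, and each $x$ is the limit of some $x_n$ with $\phi_n(x_n)\to\phi(x)$;
\item[(ii)] $\phi_n\to\phi$ locally uniformly on the interior of $\dom\phi\cap O_F$, for each $F\in\Omega_p$;
\item[(iii)] $\limsup\int\phi_n\,dQ_n\le\int\phi\,dQ$ and $\int e^\phi d\nu\le\liminf\int e^{\phi_n}d\nu$.
\end{itemize}
\end{lemma}

\begin{proof}
The existence of an upper semicontinuous $\phi$ satisfying (i) is the compactness theorem for $\Gamma$-convergence on a separable metric space \cite[Chapter~8]{DalMaso}, applied to $-\phi_n$. Clearly $\phi\le b(1+|\cdot|)$. By \eqref{eq:joint}, geodesics depend continuously on their endpoints, so (i) shows that $\phi$ is concave.

For (ii), surround the given point by a simplex in $\dom\phi\cap O_F$, and approximate its vertices as in (i). For large $n$, concavity bounds the $\phi_n$ uniformly from below on a ball about the point. They are also uniformly bounded above, so they are uniformly Lipschitz on a smaller ball. There (i) gives pointwise, and hence uniform, convergence.

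For (iii), take random variables $Y_n\sim Q_n$ and $Y\sim Q$ with $Y_n\to Y$ almost surely. Apply Fatou's lemma to $b(1+|Y_n|)-\phi_n(Y_n)$, using (i) and $\E|Y_n|\to\E|Y|$. The second inequality follows from (ii) and Fatou's lemma.
\end{proof}

In the next two lemmas, $Q\in\Pone$ has no obstruction, so that $\Theta\ne\emptyset$. For each $F\in\Theta$, fix a closed ball $B_F\subset U_F$ with center $z_F$, all of the same radius $r>0$. Let $S=\bigcup_FB_F$. We first turn the absence of obstructions into an inequality that is stable under perturbation of $Q$. Normalizing convex test functions and passing to a limit in this way is familiar from the stability theory of toric varieties \cite{Don}.

\begin{lemma}\label{lem:stable}
There are $c>0$ and $\eta\in(0,1/2]$ such that, if $W(Q',Q)\le\eta$ and $g\in\Psi$ satisfies $g\le0$ on $U$, then
\[
\int g\,dQ'\le c\inf_Sg .
\]
\end{lemma}

\begin{proof}
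Otherwise there are $Q_n\to Q$ and $g_n\in\Psi$ with $g_n\le0$ on $U$ and
\begin{equation}\label{eq:contra}
\int g_n\,dQ_n>n^{-1}\inf_Sg_n .
\end{equation}
We pass to subsequences without comment.

We first show that $\inf_Sg_n$ is finite. The closure $D_n$ of $\dom g_n$ has $Q_n$-measure one. Lemma~\ref{lem:compact}, applied to $\chi_{D_n}$, gives a limit $\chi\le0$ with $\int\chi\,dQ\ge0$. Thus $\chi=0$ on $C$. By Lemma~\ref{lem:compact}(ii), $D_n$ eventually contains a fixed compact neighborhood of $S$ in $U$. Then $g_n$ is finite and continuous on $S$.

Next, $\inf_Sg_n\ne0$. Otherwise $g_n=0$ on $S$, so $g_n\le0$ on $\X$ by \eqref{eq:linear}, contrary to \eqref{eq:contra}.

We may therefore rescale $g_n$ so that $\inf_Sg_n=-1$. Then $\int g_n\,dQ_n>-1/n$, and \eqref{eq:linear} gives $g_n\le d(\cdot,z_F)/r$. Let $g$ be a limit provided by Lemma~\ref{lem:compact}. Since $U$ is open, $g\le0$ on $U$. Also $\int g\,dQ\ge0$. As there is no obstruction, $g=0$ on $C$. Hence $g_n\to0$ uniformly on $S$, contradicting $\inf_Sg_n=-1$.
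\end{proof}

Fix $L_0$ such that $L(Q')>-L_0$ whenever $W(Q',Q)\le\eta$. The test function $-|\cdot|$ shows that this is possible.

\begin{lemma}[Envelope]\label{lem:envelope}
There are $a,b,\Lambda>0$ such that the following holds whenever $W(Q',Q)\le\eta$ and $\phi\in\Psi$. If $\int\phi\,dQ'>-\infty$, then $\int e^\phi d\nu>0$. If $\int e^\phi d\nu=1$ and $\int\phi\,dQ'\ge-L_0$, then
\begin{equation}\label{eq:envelope}
\phi(x)\le b-a|x|+\Lambda\,d(x,Z_Q)\qquad(x\in\X).
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $\int\phi\,dQ'>-\infty$, and let $D$ be the closure of $\dom\phi$. Lemma~\ref{lem:stable} with $g=\chi_D$ gives $S\subset D$. So $\phi$ is finite and continuous on the interior of $S$, which proves the first claim. We prove the second in three steps. No constant below depends on $\phi$ or $Q'$.

\emph{Step 1: bounds on $Z$ and $S$.} Let $B\subset O_F$ be a ball, $y\in\bar O_F\cap\dom\phi$ and $0<t\le1$. Integrating $e^\phi$ over $(1-t)y+tB$ gives
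\begin{equation}\label{eq:shrink}
1\ge t^p\nu(B)\exp\big((1-t)\phi(y)+t\inf_B\phi\big).
\end{equation}
Taking $t=1/2$ and a closed ball $B$ in the interior of $B_F$ shows that $M=\sup_Z\phi$ is finite. Lemma~\ref{lem:stable} with $g=\phi-M$ gives $L_0+M\ge0$ and
\[
\inf_S\phi\ge M-J,\qquad J=1+(L_0+M)/c .
\]
Use \eqref{eq:shrink} with $t=1/J$, $B=B_F$ and $\phi(y)\to M$, for a suitable $F\in\Theta$. We obtain $\nu(B_F)e^{M-1}\le J^p$. Since $J$ is affine in $M$, this bounds $M$ from above. Hence there is a constant $k>0$ such that $\phi\le k$ on $Z$ and $\phi\ge-k$ on $S$.

\emph{Step 2: decay on $Z$.} Let $F\in\Theta$. If $y\in\bar O_F$ and $\phi(y)\ge-k-1$, then $\phi\ge-k-1$ on the convex hull of $y$ and $B_F$. This hull has volume at least a constant times $d(y,z_F)$, and at most $e^{k+1}$. So there is a constant $a>0$ such that $\phi(y)<-k-1\le\phi(z_F)-1$ whenever $y\in\bar O_F$ and $d(y,z_F)=1/a$. Concavity along segments from $z_F$, together with $\phi\le k$ at smaller distances, yields
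\begin{equation}\label{eq:decay}
\phi(y)\le k+1-a\,d(y,z_F)\qquad(y\in\bar O_F).
\end{equation}

\emph{Step 3: extension to $\X$.} Let $x\notin\bar O_F$, let $y$ be its nearest point in $\bar O_F$, and put $\delta=d(x,y)$ and $t=r/(r+\delta)$. Write $x_t=\gamma_{z_F,x}(t)$ and $y_t=(1-t)z_F+ty$. All coordinates of $y_t$ indexed by $F$ exceed $(1-t)r$. On the other hand, \eqref{eq:joint} gives $d(x_t,y_t)\le t\delta=(1-t)r$. A path can leave $O_F$ only where one of these coordinates vanishes, so $x_t\in O_F$. By concavity and \eqref{eq:decay},
\[
t\phi(x)\le\phi(x_t)-(1-t)\phi(z_F)\le2k+1-at\,d(x,z_F).
\]
Therefore
\[
\phi(x)\le(2k+1)\big(1+d(x,\bar O_F)/r\big)+a|z_F|-a|x| .
\]
By \eqref{eq:decay}, this also holds on $\bar O_F$. Choosing the $F\in\Theta$ whose orthant is nearest to $x$ proves \eqref{eq:envelope}.
\end{proof}

Lipschitz majorants were introduced into this problem in \cite{DSS}. They were used quantitatively in \cite{BS} and carried over to orthant spaces in \cite{TS25}. We need to bound the mass that they add, including the mass added around lower-dimensional parts of $\dom\phi$.

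\begin{lemma}\label{lem:lipschitz}
Let $\phi\in\Psi$ have nonempty domain and satisfy $\phi(x)\le\beta-a|x|$ with $a>0$. For $M\ge a$, put $\phi^{(M)}(x)=\sup_y\{\phi(y)-Md(x,y)\}$. Then $\phi^{(M)}$ is a concave $M$-Lipschitz majorant of $\phi$, and
\[
\int\big(e^{\phi^{(M)}}-e^\phi\big)d\nu\le K_0e^\beta/M,
\]
where $K_0$ depends only on $a$ and $\X$.
\end{lemma}

\begin{proof}
Write $v=\phi^{(M)}$. The triangle inequality shows that $v$ is $M$-Lipschitz and that $\phi\le v\le\beta-a|\cdot|$. Concavity follows from \eqref{eq:joint}.

If $v(x)>\phi(x)$, the supremum defining $v(x)$ is attained at some $y\ne x$. Then $v$ increases at rate $M$ along the geodesic from $x$ to $y$. Hence $|\nabla v|\ge M$ at almost every point of $O_F\cap\{v>\phi\}$, for each $F\in\Omega_p$. It follows that
\[
\int(e^v-e^\phi)\,d\nu\le\int_{\{v>\phi\}}e^v\,d\nu\le\frac1M\sum_{F\in\Omega_p}\sum_{i\in F}\int_{O_F}|\partial_ie^v|\,d\nu .
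\]
Consider a line in $O_F$ parallel to the axis $i$, with remaining coordinates $x'$. On this line $e^v$ is unimodal, so its total variation is at most $2e^{\beta-a|x'|}$. Integrating over $x'$ completes the proof.
\end{proof}

\subsection{Proof of main results}

\begin{proof}[Proof of Theorem~\ref{th:existence}]
Clearly (a) implies (b). By Lemma~\ref{lem:maximizer}, (a) also implies (c).

\emph{(c) implies (d).} Testing with $\chi_C$ gives $\mu(C)=1$, so $\mu(U)=1$. Let $w_F=\mu(U_F)$. If $w_F>0$, let $x_F\in U_F$ be the Euclidean mean of $\mu$ conditioned on $U_F$. Otherwise choose any $x_F\in U_F$. Jensen's inequality in each orthant gives $\sum_Fw_F\delta_{x_F}\preceq\mu\preceq Q$.

\emph{(d) implies (e).} If $g\le0$ on $U$ and $\int g\,dQ\ge0$, then $\sum_Fw_Fg(x_F)\ge0$. So $g(x_F)=0$ for some $F$, and $g=0$ on $C$ by Lemma~\ref{lem:basic}(ii).

\emph{(b) implies (e).} Let $g$ be an obstruction. By Lemma~\ref{lem:basic}(ii), $g<0$ at every point of $U$. For $t>0$ put $\phi_t=\chi_C-|\cdot|+tg$. Then $\int\phi_t\,dQ\ge-\int|x|\,dQ$, and $\int e^{\phi_t}d\nu\to0$ as $t\to\infty$ by dominated convergence. For every $k$, letting $t\to\infty$ in $L(\phi_t+k,Q)$ gives $L(Q)\ge k-\int|x|\,dQ$. Hence $L(Q)=\infty$.

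\emph{(e) implies (a).} We prove the stronger statement that every $Q'$ with $W(Q',Q)\le\eta$ has a projection, where $\eta$ comes from Lemma~\ref{lem:stable}. Take $\phi_n\in\Psi$ with $-L_0\le L(\phi_n,Q')\to L(Q')$. By Lemma~\ref{lem:envelope}, $0<\int e^{\phi_n}d\nu<\infty$. Normalizing does not decrease $L(\phi_n,Q')$, so we may assume that $\int e^{\phi_n}d\nu=1$. Then all $\phi_n$ satisfy \eqref{eq:envelope}. Lemma~\ref{lem:compact}, with the constant sequence $Q'$, gives $\psi\in\Psi$ with $\int\psi\,dQ'\ge L(Q')$ and $\int e^\psi d\nu\le1$. This $\psi$ is a maximizer. By Lemmas~\ref{lem:maximizer} and~\ref{lem:envelope}, every maximizer for $Q'$ satisfies \eqref{eq:envelope}.

If $Q(Z)=1$, then $U\neq\emptyset$, and the two parts of Lemma~\ref{lem:basic} give (e). If $Q$ has a density, then $Q(U)=1$ and hence $Q(Z)=1$.

Finally, let $\psi$ be a maximizer for $Q$, and put
\begin{equation}\label{eq:eR}
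e_R(x)=b+\Lambda R-a|x|\qquad(R\ge0).
\end{equation}
By \eqref{eq:envelope}, the function $\min(\psi,e_R)\in\Phi$ agrees with $\psi$ on $\{d(\cdot,Z)\le R\}$. Its exponential is a version of $f_Q$, since $f_Q$ vanishes almost everywhere outside $Z$. It is a maximizer if $d(\cdot,Z)\le R$ on the support of $Q$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:spike}]
Suppose that the spikes cover $C\setminus Z$. If \eqref{eq:spike} fails for $T$, then $g_T$ is an obstruction.

Conversely, assume \eqref{eq:spike}, and let $g$ be an obstruction. By Lemma~\ref{lem:basic}, $g(y)>0$ for some $y\in C\setminus Z$. Let $T$ be the spike containing $y$. The origin lies on the geodesic from $y$ to a point of $U$, so Lemma~\ref{lem:basic}(i) gives $-\infty<g(0)\le0$. Put
\[
s=\sup_{x\in T\setminus\{0\}}\frac{g(x)-g(0)}{|x|}>0 .
\]
Concavity along the geodesics from $z\in C\setminus T$ to $T$ gives $g(z)\le g(0)-s|z|$. Taking $z\in U$ shows that $s<\infty$. Thus $g\le sg_T$ on $C$, and \eqref{eq:spike} gives $\int g\,dQ<0$, a contradiction.

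It remains to prove the covering property for $p\le2$. If $p=1$, each nonzero point of $C$ lies on a nondegenerate segment of $C$ within its own orthant. Hence $C\subset Z$.

Let $p=2$. Then $\X$ is the Euclidean cone over the graph $\Omega$, with edges of length $\pi/2$. As $\Omega$ is flag, all cycles have length at least $2\pi$. The formula for the cone metric \cite[Chapter~I.5]{BH} gives two facts. The cone over an embedded arc of length less than $\pi$ is a convex subset of $\X$ isometric to a planar sector. Two points whose geodesic avoids the origin lie in such a sector.

Let $y\in C\setminus Z$. A sector containing $y$ must meet $C$ in a set of zero area. Otherwise the intersection, being a planar convex set, would be the closure of its interior, and $y$ would lie in $\bar U\subset Z$.

Take $z\in U$. If the geodesic from $y$ to $z$ avoided the origin, we could widen their sector slightly beyond $z$ so that it contained a disc in $U$. This is impossible, so $0\in C$. Now let $z$ be any point of $C$ off the ray of $y$. If the geodesic from $y$ to $z$ avoided the origin, $C$ would contain the nondegenerate flat triangle with vertices $0,y,z$. This is again impossible. Hence the ray of $y$ meets $C$ in a spike.
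\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:continuity}]
We begin with (ii). Let $Q\in\D$, and take $\eta,a,b,\Lambda$ from Lemmas~\ref{lem:stable} and~\ref{lem:envelope}. By the proof of Theorem~\ref{th:existence}, $Q_1$ and $Q_2$ have maximizers $\psi_1$ and $\psi_2$ satisfying \eqref{eq:envelope}. In particular, $\D$ is open. Write
\[
f_i=e^{\psi_i},\qquad w=W(Q_1,Q_2),\qquad\omega=(d(\cdot,Z_Q)-R)_+,\qquad\tau=\int\omega\,dQ_1 .
\]
We have $w\le1$ and may assume that $w>0$. Let $M=aw^{-1/2}\geq a$. With $e_R$ as in \eqref{eq:eR}, put $v_i=(\min(\psi_i,e_R))^{(M)}$.

By \eqref{eq:envelope}, $\psi_i\le v_i+\Lambda\omega$. The function $v_i$ is $M$-Lipschitz and $\omega$ is $1$-Lipschitz. So for $\{i,j\}=\{1,2\}$,
\begin{equation}\label{eq:transfer}
L(Q_i)=\int\psi_i\,dQ_i\le\int v_i\,dQ_j+(M+\Lambda)w+\Lambda\tau .
\end{equation}
Lemma~\ref{lem:lipschitz} gives $\int(e^{v_i}-f_i)_+d\nu\le K_0e^{b+\Lambda R}/M$. Therefore
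\begin{equation}\label{eq:mass}
1-\int e^{v_i}d\nu=\int|f_i-e^{v_i}|\,d\nu-2\int(e^{v_i}-f_i)_+d\nu\ge H^2(f_i,e^{v_i})-\frac{2K_0e^{b+\Lambda R}}M .
\end{equation}
Put $\eps=(M+\Lambda)w+\Lambda\tau+2K_0e^{b+\Lambda R}/M$. Combining \eqref{eq:growth}, \eqref{eq:transfer} and \eqref{eq:mass}, we obtain
\begin{align*}
L(Q_j)&\ge L(v_i,Q_j)+H^2(f_j,e^{v_i})\\
&\ge L(Q_i)+H^2(f_i,e^{v_i})+H^2(f_j,e^{v_i})-\eps\\
&\ge L(Q_i)+\tfrac12H^2(f_1,f_2)-\eps .
\end{align*}
This holds for both orderings of $i$ and $j$, so $|L(Q_1)-L(Q_2)|+\frac12H^2(f_1,f_2)\le\eps$. Substituting the value of $M$ gives \eqref{eq:main}.

For the first part of (iii), take $Q_1=Q$ and choose $R$ so that the integral in \eqref{eq:main} vanishes. If $Z_Q=\X$, it vanishes for all $Q_1$ with $R=0$.

For (i), let $Q\in\D$ and take $Q_1=Q$. Let $Q_2\to Q$ and then $R\to\infty$. The integral tends to zero because $d(x,Z_Q)\le|x|$. So $L$ and the projection are continuous at $Q$.

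It remains to treat $Q\notin\D$, for which $L(Q)=\infty$. Given $k$, choose $\phi$ with $L(\phi,Q)>k$. This inequality persists when we replace $\phi$ by $\min(\phi,\beta-|\cdot|)$ with $\beta$ large. By Lemma~\ref{lem:lipschitz}, it persists when we then pass to a Lipschitz majorant with a large constant. For Lipschitz $\phi$ the map $L(\phi,\cdot)$ is continuous, so $L>k$ near $Q$.
\end{proof}

\section{Proof of Results in Section~\ref{sec:rates}}\label{app:rates}

We prove Theorem~\ref{th:rate}. The constants $c_p$ and $K_p$ depend only on $p$ and may change from line to line.

\subsection{A Euclidean likelihood bound}

Let $Y_1,\dots,Y_n$, $n\ge p+1$, be i.i.d.\ from a law $P$ on $\R^p$ with log-concave density $h$. Let $P_n$ be their empirical measure and $\hat h$ their Euclidean log-concave MLE. Put
\[
D_n=\int\log(\hat h/h)\,dP_n,\qquad\Delta_n=\sup_{B\text{ closed convex}}|P_n(B)-P(B)| .
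\]
We use two known bounds, both uniform in $h$.
\begin{itemize}
\item For $p\le3$, $\E D_n=O(\rho_p(n))$ as $n\to\infty$. See \cite[equation~(2)]{FGKS}, which builds on \cite{KS}.
\item For $p\ge4$, $\E\Delta_n\le K_pn^{-2/(p+1)}$. See \cite[Corollary~1]{KDR}.
\end{itemize}
The next lemma puts them in the form that we need. For $p\ge4$, its proof is the level-set argument of \cite{CDSS,KDR}.

\begin{lemma}\label{lem:euclid}
$\E D_n\le K_p\rho_p(n)$ for all $n\ge p+1$.
\end{lemma}

\begin{proof}
By affine invariance, we may assume that $P$ has identity covariance. The Gaussian maximizes entropy, so $\int h\log h\ge-K_p$.

Let $\ell_n=\int\log\hat h\,dP_n$. This is at most the average of the corresponding maximal values for all subsamples of size $p+1$. By affine equivariance, the value for such a subsample is a constant minus the logarithm of the volume of its simplex. That volume is $1/p!$ times a product of $p$ distances, each from one point to the affine hull of the preceding points. Every one-dimensional marginal of $P$ in a unit direction is log-concave with variance one, so its density is bounded by a universal constant. Each distance is therefore at most $t$ with probability $O(t)$. Consequently $\E(\ell_n)_+^2\le K_p$, and $\E D_n\le K_p$ for all $n\ge p+1$. With the first quoted bound, this settles $p\le3$.

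Let $p\ge4$. If $e^\phi$ is a log-concave density with mode $y$ and $M=\phi(y)$, then $\phi((x+y)/2)\ge(\phi(x)+M)/2$. Hence
\[
\int e^{(\phi+M)/2}\le2^p .
\]
For $\phi=\log h$ we have $M\ge\int h\log h$, so $\int\sqrt h\le K_p$. Now take $\phi=\log\hat h$. Comparing the likelihood of $\hat h$ with that of the normalization of $e^{(\phi+M)/2}$ gives $M\le\ell_n+2p\log2$. Thus $\E M_+^2\le K_p$.

Put $\phi^*=\max(\log\hat h,-2\log n)$. Integration over the convex superlevel sets of $\hat h$ gives
\[
\ell_n\le\int\phi^*dP_n\le\int\phi^*dP+(M_++2\log n)\Delta_n .
\]
Since $\log t\le2(\sqrt t-1)$ and $e^{\phi^*/2}\le\hat h^{1/2}+1/n$,
\[
\int(\phi^*-\log h)\,dP\le2\int\big(e^{\phi^*/2}\sqrt h-h\big)\le\frac2n\int\sqrt h\le\frac{K_p}n .
\]
The Efron--Stein inequality gives $\operatorname{Var}\Delta_n\le1/n$, so $(\E\Delta_n^2)^{1/2}\le K_pn^{-2/(p+1)}$. Taking expectations and applying the Cauchy--Schwarz inequality completes the proof.
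\end{proof}

\subsection{Proof of the upper bound}

Write $s=s(f)$. Since $H^2\le2$, we may assume that $N\ge2ps$. Let $w_F=\int_{O_F}f\,d\nu$, let $N_F$ be the number of observations in $O_F$, and let $I=\{F:N_F\ge p+1\}$. The retained sample has size $N'\ge N-ps\ge N/2$. Let $Q$ be its empirical measure, and put $q_F=N_F/N'$ for $F\in I$.

For $F\in I$, let $\hat h_F$ be the Euclidean MLE of the observations in $O_F$. Put $\check f=\sum_{F\in I}q_F\hat h_F$. Consider the class of functions that are concave on each $O_F$ separately. On this class $L(\cdot,Q)$ splits into a sum over orthants, and $\log\check f$ is a maximizer. The class is convex and contains $\Psi$. So \eqref{eq:midpoint} gives, for every log-concave density $g$ on $\X$,
\[
H^2(\check f,g)\le\int\log(\check f/g)\,dQ .
\]
Apply this to $g=f$ and to $g=\tilde f_N$, whose likelihood under $Q$ is at least that of $f$. The triangle inequality yields
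\begin{equation}\label{eq:split}
\tfrac14H^2(\tilde f_N,f)\le\int\log(\check f/f)\,dQ=\sum_{F\in I}q_F\log\frac{q_F}{w_F}+\sum_{F\in I}q_FD^{(F)} .
\end{equation}
Here $D^{(F)}$ is the average of $\log(w_F\hat h_F/f)$ over the observations in $O_F$.

By Jensen's inequality, the first sum is at most
\[
\log\sum_{F\in I}\frac{q_F^2}{w_F}\le2\log\frac N{N'}+\bigg(\sum_{F:\,w_F>0}\frac{(N_F/N)^2}{w_F}-1\bigg).
\]
The first term on the right is at most $4ps/N$, and the bracket has expectation $(s-1)/N$. Note that $s/N\le\rho_p(N/s)$.

Given the counts, the observations in $O_F$ are i.i.d.\ from the Euclidean log-concave density $f\mathbf 1_{O_F}/w_F$. By Lemma~\ref{lem:euclid}, the conditional expectation of the second sum in \eqref{eq:split} is at most $K_pN^{-1}\sum_{F\in I}N_F\rho_p(N_F)$. Put $t_0=N/s$. We have $t\rho_p(t)\le t_0\rho_p(t_0)$ for $t\le t_0$, and $\rho_p(t)\le K_p\rho_p(t_0)$ for $t\ge t_0$. Hence
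\[
\sum_{F\in I}N_F\rho_p(N_F)\le(st_0+K_pN)\rho_p(t_0)\le K_pN\rho_p(N/s).
\]
Taking expectations in \eqref{eq:split} proves the upper bound. \qed

\subsection{Proof of the lower bound}

We place perturbations of the kind used in \cite{KS} in all $m$ orthants at once. We use Assouad's lemma in the following form \cite[Lemma~5]{KDR}. Let $f_\theta$, $\theta\in\{0,1\}^J$, be densities. Suppose that $H^2(f_\theta,f_{\theta'})$ is at least $\gamma$ times the Hamming distance between $\theta$ and $\theta'$, and is at most $1/(4N)$ when that distance is one. Then the minimax risk is at least a universal multiple of $J\gamma$.

Let $\zeta$ be a smooth function supported in the unit ball of $\R^p$, whose Hessian has operator norm at most one. Take disjoint closed balls of radius $\delta$ with centers $z_j$, each contained in some $O_F$, $F\in\Omega_p$. Put $\zeta_j(x)=\delta^2\zeta((x-z_j)/\delta)$ on the $j$th ball and $\zeta_j=0$ elsewhere. For any index set $I$, the function
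\[
v_I(x)=1-|x|^2-\sum_{j\in I}\zeta_j(x)
\]
is concave on $\X$. Indeed, concavity along a geodesic is a local property. Inside each $O_F$, $F\in\Omega_p$, the Hessian of $v_I$ is negative definite. Near any other point, $v_I$ equals the concave function $1-|x|^2$. Below, $\delta$ is smaller than a constant depending on $p$, and $\asymp$ hides constants depending only on $p$.

\emph{The case $p=1$.} Choose $\zeta\neq0$ with $\int\zeta=0$, and place $J\asymp m/\delta$ balls in $\{1/4<|x|<3/4\}$. Let $I(\theta)=\{j:\theta_j=1\}$ and $f_\theta=\frac3{2m}(v_{I(\theta)})_+$. These are log-concave densities. Each coordinate in which $\theta$ and $\theta'$ differ contributes $\asymp\delta^5/m$ to $H^2(f_\theta,f_{\theta'})$. Take $\delta=c_1\min(1,m/N)^{1/5}$ with $c_1$ small. Assouad's lemma gives a lower bound of order $J\delta^5/m\asymp\delta^4$.

\emph{The case $p\ge2$.} Choose $\zeta$ radial and nonnegative, with $\zeta(0)>0$. Place $2J\asymp m\delta^{-(p-1)}$ balls with centers on $\{|x|=1\}$, and group them in pairs. Let $I(\theta)$ contain one member of the $j$th pair, selected by $\theta_j$. Let $f_\theta$ be the uniform density on the closed convex set $\{v_{I(\theta)}\ge0\}$. Each selected index $i$ removes from the unit ball the region $\{0\le1-|x|^2<\zeta_i(x)\}$. These regions are disjoint and congruent, with volume $\asymp\delta^{p+1}$. So the volume of the support of $f_\theta$ is independent of $\theta$ and is $\asymp m$. Each differing coordinate therefore contributes $\asymp\delta^{p+1}/m$ to $H^2(f_\theta,f_{\theta'})$. Take $\delta=c_p\min(1,m/N)^{1/(p+1)}$ with $c_p$ small. Assouad's lemma gives a lower bound of order $J\delta^{p+1}/m\asymp\delta^2$. \qed

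\end{document}
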